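\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\avg}{avg}

\title{Distributed matrix multiplication over very small fields: the exact threshold for large matrices and the second-order cost of matdot codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study straggler-tolerant matrix multiplication when all workers compute in a fixed finite field $\F_q$, including $\F_2$. For the partition of polynomial codes, with $m$ and $n$ blocks, we give an explicit scheme with the optimal recovery threshold $mn$ for any number $N\ge mn$ of workers, with no increase in the size of their tasks. It uses matrices as encoding coefficients and needs size and divisibility conditions on the factors. For the partition of matdot codes, with $m$ blocks and scalar coefficients, we show that the least number of workers tolerating $S$ stragglers, $2\le S\le m$, lies between $2m+\Omega_q(m/\sqrt{\log(4m/S)})$ and $2m+O_q(m\sqrt{\log S/\log m})$. This number is therefore $(2+o(1))m$ when $S=m^{o(1)}$, and $2m+\Theta(m/\sqrt{\log m})$ when $S\ge2$ is fixed.
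\end{abstract}

\section{Introduction}

\subsection{Statement of the problem}

A master node wants the product of $A\in\F_q^{r\times s}$ and $B\in\F_q^{s\times t}$. It sends two smaller matrices to each of $N$ workers, and each worker returns their product. Some workers, the stragglers, do not answer in time. The \emph{recovery threshold} of a scheme is the least $\tau$ such that any $\tau$ answers determine $AB$, so that $N-\tau$ stragglers are tolerated.

There are two standard ways to divide the work. Polynomial codes \cite{YMA1} cut $A$ into $m$ groups of rows and $B$ into $n$ groups of columns, and have threshold $mn$. Matdot codes \cite{Dutta} cut the common dimension into $m$ parts, and have threshold $2m-1$. Both assign a different field element to each worker, so they need $N\le q$. We ask how much of this performance survives when $q$ is fixed, $N$ is large, and each worker still multiplies matrices of the same sizes over $\F_q$.

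\subsection{State of the art and our results}

Algebraic curves give schemes with $N>q$, at a loss that depends on the genus \cite{FM2,MS}. Reverse multiplication-friendly embeddings amortize the cost of an extension field, in which the workers then compute \cite{KLLX}. Our starting point is the work of Fidalgo-D\'iaz and Mart\'inez-Pe\~nas \cite{FM}, who use polynomials in several variables. Their polynomial codes exist over every field, but over $\F_2$ they must wait for more than $3N/4$ workers when $m,n\ge2$. They prove that their matdot codes are trivial over $\F_2$. For other fixed $q$, their matdot constructions have $N=q^\ell$ and $m\le\lceil q/2\rceil^\ell$, so $N/m$ is unbounded. We improve both parts of \cite{FM}.

For polynomial codes, Theorem \ref{thm:poly} attains the threshold $mn$ exactly, for every $q$ and every $N\ge mn$. With $d=\lceil\log_qN\rceil$, it is enough that $m\mid r$, $nd\mid t$ and $r\ge m^2nd^2$. For instance, with $q=2$, $N=1024$ and $m=n=6$, the threshold $769$ of \cite{FM} becomes $36$. The blocks are combined with matrix coefficients, and Proposition \ref{prop:plotkin} shows that scalar coefficients cannot do this. The idea of matrix coefficients comes from schemes over the real numbers: the rotation embeddings of Ramamoorthy and Tang \cite{RT}, and the convolutional codes of Das, Ramamoorthy and Vaswani \cite{DRV}. The latter reach the threshold $mn$ by enlarging both matrices given to a worker. Our scheme enlarges neither.

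For matdot codes we keep scalar coefficients, as in \cite{FM}. Let $N_q(m,S)$ be the least number of workers that tolerates $S$ stragglers. Theorem \ref{thm:matdot} states that, for $2\le S\le m$,
\[
2m+\frac{m}{63\,q^{3/2}\sqrt{\ln(4m/S)}}\ \le\ N_q(m,S)\ \le\ 2m+O_q\!\left(m\sqrt{\frac{\ln S}{\ln m}}\right).
\]
The best earlier upper bounds that we know come from codes whose coordinatewise squares have large distance, through Lemma \ref{lem:square}. Randriambololona's codes \cite{R1} give $O_q(m)$ workers. Binary Reed--Muller codes give $(2+o(1))m$ workers when $\log S=o(\sqrt{\log m})$; see \cite{Cas} for their squares and for related cyclic codes. We extend this range to $\log S=o(\log m)$, over every finite field. The known lower bound is $2m-1+S$ \cite{YMA2}. Its analogue for codes is the product Singleton bound \cite{R2}, whose equality cases are classified in \cite{MZ}. We show that, over a fixed field, two stragglers already cost $\Omega(m/\sqrt{\log m})$ further workers.

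Our two bounds determine the order of $N_q(m,S)-2m$ when $S$ is bounded and when $S$ is proportional to $m$. They do not determine it in between.

\section{Preliminaries. Products of subspaces}

Let $\F$ be a field. We regard $\F^N$ as an algebra under the coordinatewise product, so a vector is invertible when it has no zero entry. For subspaces $X$ and $Y$, we write $XY$ for the span of the products $xy$, and $Y^j$ for the $j$-fold product, with $Y^0=\langle1\rangle$. An \emph{information set} of $X$ is a set of coordinates onto which $X$ projects isomorphically.

Suppose that $\F$ is infinite. If no coordinate vanishes on all of $Y$, then $Y$ contains an invertible vector $\mu$. In that case $Y$ is spanned by invertible vectors, since $y+c\mu$ is invertible for all but finitely many $c\in\F$.

We need a linear form of Pl\"unnecke's inequality. The argument is due to Petridis \cite{Pet}, and was adapted to dimensions by Lecouvey \cite{Lec}. We include it because $\F^N$ has zero divisors.

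\begin{lemma}\label{lem:plunnecke}
Let $\F$ be infinite, and let $C\ne0$ and $\Lambda$ be subspaces of $\F^N$. Suppose that $\Lambda$ contains an invertible vector and $\dim C\Lambda\le\kappa\dim C$. Then some nonzero subspace $X\subseteq C$ satisfies $\dim X\Lambda^j\le\kappa^j\dim X$ for all $j\ge0$.
\end{lemma}

\begin{proof}
Choose $0\ne X\subseteq C$ minimizing $\kappa_0:=\dim X\Lambda/\dim X$, so $\kappa_0\le\kappa$. Let $Y$ be spanned by invertible vectors $y_1,y_2,\dots$. Put $Y_0=0$, $Y_i=\langle y_1,\dots,y_i\rangle$ and $X_i=\{x\in X: xy_i\in XY_{i-1}\}$. Then
\[
\dim XY_i-\dim XY_{i-1}=\dim X-\dim X_i .
\]
Since $X_i\Lambda y_i\subseteq X\Lambda Y_{i-1}$, the choice of $X$ gives
\[
\dim X\Lambda Y_i-\dim X\Lambda Y_{i-1}\le\dim X\Lambda-\dim X_i\Lambda\le\kappa_0(\dim X-\dim X_i).
\]
Summing over $i$ yields $\dim X\Lambda Y\le\kappa_0\dim XY$. Take $Y=\Lambda^{j-1}$ and use induction on $j$.
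\end{proof}

\section{Polynomial codes with matrix coefficients}\label{sec:poly}

Cut $A$ by rows into $A_0,\dots,A_{m-1}\in\F_q^{\frac rm\times s}$, and $B$ by columns into $B_0,\dots,B_{n-1}\in\F_q^{s\times\frac tn}$. The blocks of $AB$ are the products $A_aB_b$.

\begin{problem}\label{prob:poly}
For $w=1,\dots,N$, choose $\tilde A_w\in\F_q^{\frac rm\times s}$ as a function of $A$ and $\tilde B_w\in\F_q^{s\times\frac tn}$ as a function of $B$, so that any $\tau$ of the products $\tilde A_w\tilde B_w$ determine $AB$, with $\tau\le N$ as small as possible.
\end{problem}

\begin{definition}
A scheme has \emph{width} $(k,k')$ if
\[
\tilde A_w=\sum_a(I\otimes U_{w,a})A_a,\qquad \tilde B_w=\sum_bB_b(I\otimes V_{w,b})
\]
for some $U_{w,a}\in\F_q^{k\times k}$ and $V_{w,b}\in\F_q^{k'\times k'}$. Here $I\otimes U$ is block diagonal with all blocks equal to $U$.
\end{definition}

The schemes of \cite{YMA1,FM2,FM} have width $(1,1)$.

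\subsection{Bounds on the recovery threshold}

The first bound below is from \cite{YMA1}. The second is Plotkin's averaging argument, applied to both factors.

\begin{proposition}\label{prop:plotkin}
If $s\ge\min\{r,t\}$, every scheme for Problem \ref{prob:poly} has $\tau\ge mn$. For any $s$, a scheme of width $(k,k')$ has
\[
\tau>N\bigl(1-(1-p)(1-p')\bigr),\qquad p=\frac{q^{k(m-1)}-1}{q^{km}-1},\quad p'=\frac{q^{k'(n-1)}-1}{q^{k'n}-1}.
\]
\end{proposition}

\begin{proof}
If $s\ge\min\{r,t\}$, then $AB$ takes $q^{rt}$ values, while $\tau$ answers take at most $q^{\tau rt/(mn)}$ values.

For the second bound, choose independent uniform nonzero vectors $(v_a)_a\in(\F_q^k)^m$ and $(v'_b)_b\in(\F_q^{k'})^n$. Place $v_a$ at the top of the first column of $A_a$, and $v'_b$ at the start of the first row of $B_b$. Set all other entries to zero. Then $AB\ne0$. The events $\tilde A_w=0$ and $\tilde B_w=0$ are independent, with probabilities at least $p$ and $p'$. So for some choice at least $N(1-(1-p)(1-p'))$ workers return zero, as they do when $A=B=0$.
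\end{proof}

For $q=2$ and width $(1,1)$, the second bound tends to $3N/4$ as $m$ and $n$ grow. Thus no choice of scalar coefficients brings the threshold down to $mn$ when $N$ is much larger than $mn$.

\subsection{The optimal threshold over every field}

We start from a polynomial code over $\F_{q^d}=\F_q(\theta)$. In the coefficients used for $A$, and only there, we replace $\theta$ by an indeterminate.

\begin{construction}[One-sided lift]\label{con:lift}
Let $d\ge1$ satisfy $q^d\ge N$ and $nd\mid t$, and let $k=r/m$. Fix distinct $z_1,\dots,z_N\in\F_{q^d}$ and an irreducible $P\in\F_q[x]$ of degree $k$. For $z\in\F_{q^d}$, let $[z]\in\F_q[x]$ be the polynomial of degree less than $d$ whose value at $\theta$ is $z$.

Identify a column of length $k$ with an element of $R_0:=\F_q[x]/(P)$, using the basis $1,x,\dots,x^{k-1}$. Cut each row of $B_b$ into pieces of length $d$, and identify these with elements of $\F_{q^d}$, using the basis $1,\theta,\dots,\theta^{d-1}$. Then $A_a\in R_0^{1\times s}$ and $B_b\in\F_{q^d}^{s\times\frac t{nd}}$. Define
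\[
\tilde A_w:=\sum_{a=0}^{m-1}[z_w^a]\,A_a,\qquad \tilde B_w:=\sum_{b=0}^{n-1}z_w^{mb}B_b .
\]
Worker $w$ receives these as matrices over $\F_q$, of sizes $\frac rm\times s$ and $s\times\frac tn$, and multiplies them over $\F_q$.
\end{construction}

\begin{theorem}\label{thm:poly}
Let $q$ be any prime power, $N\ge mn$ and $q^d\ge N$. Suppose that $m\mid r$, that $nd\mid t$, and that $k=r/m$ satisfies
\begin{equation}\label{eq:k}
k/\gcd(k,d)>(m-1)n(d-1),
\end{equation}
which holds whenever $r\ge m^2nd^2$. Then any $mn$ answers in Construction \ref{con:lift} determine $AB$. If $s\ge\min\{r,t\}$, this threshold is optimal for Problem \ref{prob:poly}.
\end{theorem}

\begin{proof}
Let $R:=R_0\otimes_{\F_q}\F_{q^d}=\F_{q^d}[x]/(P)$. Identify $(c_{ij})\in\F_q^{k\times d}$ with $\sum c_{ij}x^i\theta^j\in R$. The matrix product of a column $f\in R_0$ and a row $z\in\F_{q^d}$ is then $fz\in R$. Summing over the common dimension, we see that the product a worker computes over $\F_q$ is also the product over $R$. Hence
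\begin{equation}\label{eq:answers}
\tilde A_w\tilde B_w=\sum_{a,b}[z_w^a]\,z_w^{mb}\,A_aB_b\qquad\text{in }R^{1\times\frac t{nd}}.
\end{equation}

Fix $mn$ workers. Let $G(x)$ be the square matrix over $\F_{q^d}[x]$ with entry $[z_w^a]z_w^{mb}$ in row $w$ and column $(a,b)$. Then $G(\theta)=(z_w^{a+mb})$ is a Vandermonde matrix, so $\det G(x)\ne0$. The columns with $a=0$ are constant, so $\deg\det G\le(m-1)n(d-1)$.

Every irreducible factor of $P$ over $\F_{q^d}$ has degree $k/\gcd(k,d)$. By \eqref{eq:k}, none of them divides $\det G$. So $G$ is invertible over $R$, and \eqref{eq:answers} determines every $A_aB_b$. Optimality follows from Proposition \ref{prop:plotkin}.
\end{proof}

\begin{remark}
If \eqref{eq:k} fails, one can omit the reduction modulo $P$. Then \eqref{eq:answers} holds over the domain $\F_{q^d}[x]$, and $\det G\ne0$ is enough. Any $mn$ answers still suffice, and $\tilde A_w$ has only $d-1$ additional rows.
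\end{remark}

\begin{remark}
Construction \ref{con:lift} has width $(k,d)$, and $d$ can be as small as $\lceil\log_qN\rceil$. For $n\ge2$ we have $p'\ge q^{-k'}/2$ in Proposition \ref{prop:plotkin}. So any scheme of width $(k,k')$ and threshold $mn$ needs $k'>\log_q(N/(2mn))$.
\end{remark}

\section{Matdot codes with scalar coefficients}\label{sec:matdot}

Now cut $A$ by columns into $A_1,\dots,A_m\in\F_q^{r\times\frac sm}$, and $B$ by rows into $B_1,\dots,B_m\in\F_q^{\frac sm\times t}$, so that $AB=\sum_aA_aB_a$. Worker $w$ multiplies $\sum_a\alpha_{w,a}A_a$ by $\sum_b\beta_{w,b}B_b$, where $\alpha_w$ and $\beta_w$ are fixed vectors.

\begin{definition}
Let $\alpha_w,\beta_w\in\F^m$ for $w=1,\dots,N$. A \emph{decoding vector} is a $\lambda\in\F^N$ with
\[
\sum_w\lambda_w\alpha_w\beta_w^{T}=I_m .
\]
The vectors $\alpha_w,\beta_w$ form an \emph{$(m,S)$-scheme} over $\F$ if, for every set of at most $S$ workers, some decoding vector vanishes on that set.
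\end{definition}

The master obtains $AB$ by combining the answers with the coefficients $\lambda_w$. The matdot codes of \cite{Dutta,FM2,FM} have this form.

\begin{remark}
Nonlinear decoding does not help when $s\ge m^2$. Suppose that $I_m$ is not in the span of the matrices $\alpha_w\beta_w^T$ of the responsive workers. Then some $M\in\F_q^{m\times m}$ of nonzero trace has $\alpha_w^TM\beta_w=0$ for all of them. Let the first row of $A_a$ be the $a$th unit vector, let the first column of $B_b$ start with the $b$th column of $M$, and set all other entries to zero. All the answers are zero, although $AB\ne0$.
\end{remark}

\begin{problem}
Determine $N_q(m,S)$, the least number of workers in an $(m,S)$-scheme over $\F_q$.
\end{problem}

One straggler is handled with $2m$ workers by duplicating each task, so we assume $S\ge2$.

\begin{theorem}\label{thm:matdot}
For every prime power $q$ there is a constant $K_q$ such that, for all $2\le S\le m$,
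\[
2m+\frac{m}{63\,q^{3/2}\sqrt{\ln(4m/S)}}\ \le\ N_q(m,S)\ \le\ 2m+K_q\,m\sqrt{\frac{\ln S}{\ln m}}.
\]
In particular, $N_q(m,S)=2m+\Theta(m/\sqrt{\log m})$ for fixed $q$ and fixed $S\ge2$.
\end{theorem}

We prove the upper bound in Subsection \ref{sub:upper}, and the lower bound in Subsections \ref{sub:invariant} and \ref{sub:lower}.

\subsection{Reed--Muller codes over an extension field}\label{sub:upper}

We begin with the standard use of systematic encoding.

\begin{lemma}\label{lem:square}
If $C\subseteq\F^N$ has dimension $m$ and $d_{\min}(C^2)>S$, then there is an $(m,S)$-scheme over $\F$ with $N$ workers.
\end{lemma}

\begin{proof}
Let $\alpha_w=\beta_w$ be the columns of a generator matrix that is the identity on an information set $T$. The indicator $1_T$ is a decoding vector, and so is $1_T-y$ for every $y\in(C^2)^\perp$. Since $d_{\min}(C^2)>S$, the entries of $y$ can be prescribed at any $S$ positions.
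\end{proof}

The first part of the next lemma shows that only the decoding vectors need to be defined over $\F_q$. The encoding may use any finite extension without changing the ratio of workers to blocks.

\begin{lemma}\label{lem:descent}
Consider an $(m,S)$-scheme over $\F_{q^c}$ with $N$ workers.
\begin{enumerate}
\item If the required decoding vectors can be chosen in $\F_q^N$, then $N_q(cm,S)\le cN$.
\item In any case, $N_q(m,S)\le c^2N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega_1,\dots,\omega_c$ and $\omega_1^*,\dots,\omega_c^*$ be bases of $\F_{q^c}$ over $\F_q$ that are dual for the trace.

1. Index the new workers by pairs $(w,j)$ and the new blocks by pairs $(a,i)$, with $1\le i,j\le c$. Put
\[
\alpha'_{(w,j),(a,i)}=\Tr(\omega_j^*\alpha_{w,a}\omega_i),\qquad \beta'_{(w,j),(b,i')}=\Tr(\omega_j\beta_{w,b}\omega_{i'}^*).
\]
We have $\sum_j\Tr(\omega_j^*y)\Tr(\omega_jy')=\Tr(yy')$ for all $y,y'$. So a decoding vector $\lambda\in\F_q^N$ satisfies
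\[
\sum_{w,j}\lambda_w\,\alpha'_{(w,j),(a,i)}\,\beta'_{(w,j),(b,i')}=\Tr\Bigl(\omega_i\omega_{i'}^*\sum_w\lambda_w\alpha_{w,a}\beta_{w,b}\Bigr)=\delta_{ab}\delta_{ii'}.
\]
A set of $S$ new workers involves at most $S$ indices $w$, and we choose $\lambda$ vanishing on them.

2. Write $\alpha_w=\sum_i\omega_i\alpha_w^{(i)}$ and $\beta_w=\sum_j\omega_j\beta_w^{(j)}$ with vectors over $\F_q$. Give worker $(w,i,j)$ the pair $\alpha_w^{(i)},\beta_w^{(j)}$. Let $\phi:\F_{q^c}\to\F_q$ be $\F_q$-linear with $\phi(1)=1$. If $\lambda$ is a decoding vector, then $(\phi(\lambda_w\omega_i\omega_j))_{w,i,j}$ is a decoding vector of the new scheme, and it vanishes wherever $\lambda_w=0$.
\end{proof}

\begin{construction}[Reed--Muller encoding, trace decoding]\label{con:rm}
Let $Q=q^c$ and $h\ge2$. Index the workers by $\F_Q^h$, identified $\F_Q$-linearly with $\F_{Q^h}$. Let $C$ be the code of polynomial functions $\F_Q^h\to\F_Q$ of total degree less than $(h-1)(Q-1)/2$. Its dimension is
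\[
\rho:=\bigl|\{a\in\{0,\dots,Q-1\}^h: 2(a_1+\dots+a_h)<(h-1)(Q-1)\}\bigr|.
\]
Take a basis $f_1,\dots,f_\rho$ of $C$ that is the identity on an information set $T$, and put $\alpha_x=\beta_x=(f_1(x),\dots,f_\rho(x))$. To decode, use the vectors
\[
\lambda_x=1_T(x)-\Tr_{\F_{Q^h}/\F_q}(f(x)),\qquad f\in\F_{Q^h}[x],\quad\deg f<Q .
\]
\end{construction}

The trace terms are words in the dual of an extended BCH code. As usual for such codes (see \cite{Cas}), we control them by the digit sums of their exponents, here taken in base $Q$.

\begin{proposition}\label{prop:rm}
Construction \ref{con:rm} is a $(\rho,Q)$-scheme with decoding vectors over $\F_q$. Hence $N_q(c\rho,Q)\le cQ^h$. Moreover $\rho\ge\frac12Q^h(1-O(h^{-1/2}))$, with an absolute implied constant.
\end{proposition}

\begin{proof}
The function $\Tr(f(x))$ is an $\F_{Q^h}$-linear combination of the powers $x^{jq^i}$ with $0\le j<Q$ and $i\ge0$. Write $i=ci_1+i_0$ with $0\le i_0<c$, and $jq^{i_0}=j_0+j_1Q$ with $0\le j_0<Q$. Then $q^{i_0}$ divides $j_0$ and $j_1<q^{i_0}$, so
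\[
j_0+j_1\le(Q-q^{i_0})+(q^{i_0}-1)=Q-1 .
\]
Thus $x^{jq^i}=(x^{Q^{i_1}})^{j_0}(x^{Q^{i_1+1}})^{j_1}$ is a product of at most $Q-1$ maps that are $\F_Q$-linear. It follows that $\Tr(f(x))f_a(x)f_b(x)$ is a polynomial of total degree less than $h(Q-1)$ in the $h$ coordinates of $x$, with coefficients in $\F_{Q^h}$. Each of its monomials has an exponent less than $Q-1$, and therefore sums to zero over $\F_Q^h$. Hence
\[
\sum_x\lambda_xf_a(x)f_b(x)=\sum_{x\in T}f_a(x)f_b(x)=\delta_{ab}.
\]
The trace is surjective and $f$ can take any values at any $Q$ points. So $\lambda$ can be made to vanish at any $Q$ workers, and Lemma \ref{lem:descent} applies.

Let $\Sigma$ be a sum of $h$ independent uniform variables on $\{0,\dots,Q-1\}$. By symmetry,
\[
2\rho/Q^h=1-\Pr\bigl[\,|\Sigma-\mathbb E\Sigma|\le(Q-1)/2\,\bigr].
\]
Each summand has variance $\sigma^2=(Q^2-1)/12$ and lies within $(Q-1)/2\le\sqrt3\,\sigma$ of its mean. So its third absolute central moment is at most $\sqrt3\,\sigma^3$. By the Berry--Esseen theorem, the distribution function of $(\Sigma-\mathbb E\Sigma)/(\sigma\sqrt h)$ is within $O(h^{-1/2})$ of the standard normal one, uniformly in $Q$. The event above confines this variable to $[-\sqrt{3/h},\sqrt{3/h}]$, so its probability is $O(h^{-1/2})$.
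\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:matdot}]
Let $c=\lceil\log_qS\rceil$, so that $S\le Q<qS$, and let $h=\lfloor\ln m/(2\ln Q)\rfloor$. Fix a sufficiently large absolute integer $h_0$.

Suppose first that $h\ge h_0$. Divide the blocks into $\lceil m/(c\rho)\rceil$ groups of size $c\rho$, completing the last group with zero blocks. Apply Proposition \ref{prop:rm} to each group, with disjoint sets of workers. This is an $(m,S)$-scheme, and its number of workers is at most
\[
mQ^h/\rho+cQ^h\le2m\bigl(1+O(h^{-1/2})\bigr)+\sqrt m\,\log_2m .
\]
Since $h^{-1}=O_q(\ln S/\ln m)$, the bound follows.

If $h<h_0$, then $\ln S/\ln m$ is bounded below in terms of $q$, and it is enough to prove $N_q(m,S)=O_q(m)$. This is known (compare \cite{R1}), and we recall a proof. Let $q_0=q^3$, and take the least $i\ge1$ with $q_0^i\ge m$. By \cite{GS}, there is a curve over $\F_{q_0^2}$ of genus $g<q_0^i$ with more than $(q_0-1)q_0^i$ rational points. Fix one of them, $P_\infty$. By Riemann--Roch, $\mathcal L((m+g-1)P_\infty)$ has a subspace of dimension $m$. Evaluating it at $5q_0^i$ other rational points gives a code $C$ of dimension $m$ with
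\[
d_{\min}(C^2)\ge5q_0^i-2(m+g-1)>q_0^i\ge S .
\]
Lemma \ref{lem:square} and part 2 of Lemma \ref{lem:descent} give $N_q(m,S)\le36\cdot5q_0^i\le180q^3m$.
\end{proof}

\begin{remark}
For $q=2$ this is consistent with \cite[Prop.~5]{FM}. That result concerns schemes in which the blocks are attached to monomials and $AB$ is a single coefficient of the product.
\end{remark}

\subsection{Almost invariant subspaces}\label{sub:invariant}

The lower bound rests on the following idea. If $N$ is close to $2m$, some subspace hardly grows when it is multiplied by the differences of decoding vectors. Since $q$ is fixed, these differences yield $\ell=O_q(\log(N/S))$ idempotents that separate the workers well. We show that such a subspace must nevertheless grow by a constant factor after $O(\sqrt\ell)$ multiplications.

\begin{notation}
From now on $\F$ is the algebraic closure of $\F_q$, and subspaces are subspaces of $\F^N$. We write $\delta(X,Y):=\dim X+\dim Y-2\dim(X\cap Y)$. Given a finite group $\Gamma$ of invertible vectors, we put $\varepsilon(X):=\avg_{g\in\Gamma}\delta(X,gX)$.
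\end{notation}

First we round a subspace to an invariant one. For results of this kind see Kazhdan and Polishchuk \cite{KP}, and Polishchuk and Ryan \cite{PR}, who also use the submodularity of $\delta$. We need the rounding to be monotone, which follows by Topkis's argument \cite{Top}.

\begin{lemma}\label{lem:round}
There is a map $X\mapsto X^\sharp$ on subspaces such that:
\begin{enumerate}
\item $(yX)^\sharp=yX^\sharp$ for every invertible $y$, and $gX^\sharp=X^\sharp$ for every $g\in\Gamma$;
\item $\delta(X,X^\sharp)\le\varepsilon(X)$;
\item if $X\subseteq Y$, then $X^\sharp\subseteq Y^\sharp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi_X(U)=\avg_g\delta(U,gX)$. Since $(U\cap gX)+(U'\cap gX)\subseteq(U+U')\cap gX$, we have
\begin{equation}\label{eq:submodular}
\Phi_X(U+U')+\Phi_X(U\cap U')\le\Phi_X(U)+\Phi_X(U').
\end{equation}
So the minimizers of $\Phi_X$ are closed under intersection. Let $X^\sharp$ be the smallest one. Item 1 follows from $\Phi_{yX}(yU)=\Phi_X(U)$ and $\Phi_{gX}=\Phi_X$. As $X^\sharp$ is invariant, $\delta(X,X^\sharp)=\Phi_X(X^\sharp)\le\Phi_X(X)=\varepsilon(X)$.

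Let $X\subseteq Y$. Up to an additive constant, $\Phi_X(U)-\Phi_Y(U)$ is twice the average dimension of the image of $U\cap gY$ in $gY/gX$. It is therefore nondecreasing in $U$. With $U=X^\sharp$ and $U'=Y^\sharp$, this and \eqref{eq:submodular} give
\[
\Phi_X(U)-\Phi_X(U\cap U')\ge\Phi_Y(U)-\Phi_Y(U\cap U')\ge\Phi_Y(U+U')-\Phi_Y(U')\ge0 .
\]
So $U\cap U'$ minimizes $\Phi_X$, and hence $U\subseteq U'$.
\end{proof}

To bound $\varepsilon(X)$ we pass from subspaces to flags, which carry a quadratic distance.

\begin{definition}
A \emph{flag} is a chain of subspaces $F=(F_1\supseteq F_2\supseteq\cdots)$ that is eventually zero. A basis of $\F^N$ is \emph{adapted} to $F$ if every $F_i$ is spanned by part of it. The \emph{weight} $f(v)$ of a basis vector is the number of indices $i$ with $v\in F_i$. We put
\[
\langle F,F'\rangle:=\sum_{i,j\ge1}\dim(F_i\cap F'_j),\qquad D(F,F'):=\langle F,F\rangle+\langle F',F'\rangle-2\langle F,F'\rangle .
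\]
\end{definition}

Any two flags have a common adapted basis, by the Bruhat decomposition. In such a basis,
\begin{equation}\label{eq:weights}
\langle F,F'\rangle=\sum_vf(v)f'(v),\qquad D(F,F')=\sum_v(f(v)-f'(v))^2 .
\end{equation}
The next inequality expresses the known nonpositive curvature of the space of flags; see for instance \cite{HH}. We give a direct proof.

\begin{lemma}\label{lem:quad}
For any flags $F^1,\dots,F^4$, the numbers $D_{ij}=D(F^i,F^j)$ satisfy
\[
D_{13}+D_{24}\le D_{12}+D_{23}+D_{34}+D_{41}.
\]
\end{lemma}

\begin{proof}
Fix a basis adapted to a flag $F$, and a subspace $U$. We claim that
\begin{equation}\label{eq:greedy}
\sum_{i\ge1}\dim(F_i\cap U)=\min_T\sum_{v\in T}f(v),
\end{equation}
where $T$ runs over the information sets of $U$ in this basis. For each $T$, the space $F_i\cap U$ projects injectively to the coordinates $v\in T$ with $f(v)\ge i$. This gives ``$\le$''. Equality holds for the pivots of an echelon basis of $U$, when the coordinates are ordered by increasing weight.

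In a basis adapted to $F^1$ and $F^3$, let $E$ be the flag with weights $f^1+f^3$. The right side of \eqref{eq:greedy} is superadditive in $f$. Applying this to each member of a flag $H$ gives $\langle E,H\rangle\ge\langle F^1,H\rangle+\langle F^3,H\rangle$. Define $E'$ from $F^2$ and $F^4$ in the same way. Then
\[
\langle E,E'\rangle\ge\langle F^1,F^2\rangle+\langle F^2,F^3\rangle+\langle F^3,F^4\rangle+\langle F^4,F^1\rangle=:W .
\]
By \eqref{eq:weights}, $\langle E,E\rangle=\langle F^1,F^1\rangle+\langle F^3,F^3\rangle+2\langle F^1,F^3\rangle$, and similarly for $E'$. So the right side of the asserted inequality minus its left side equals
\[
\langle E,E\rangle+\langle E',E'\rangle-2W\ge D(E,E')\ge0 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:growth}
Let $L$ be a subspace containing $1$ and idempotents $e_1,\dots,e_\ell$, where $\ell\ge1$. Let $\mathcal A$ be the algebra generated by $1,e_1,\dots,e_\ell$, and let $u\in\mathcal AL$. If a subspace $X\ne0$ satisfies $\dim(X+uX)=2\dim X$, then
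\[
\dim XL^j>\tfrac{15}{14}\dim X\qquad\text{for }j=\lfloor3\sqrt\ell\rfloor .
\]
\end{proposition}

\begin{proof}
Write $\nu=\dim X$, $\dim XL^j=(1+\eta)\nu$ and $J=j+1>3\sqrt\ell$. Let $F$ be the flag with $F_i=XL^{J-i}$ for $1\le i\le J$ and $F_i=0$ for $i>J$. Fix a root of unity $\zeta\ne1$ in $\F$. Let $\Gamma_i$ be the finite cyclic group generated by $1+(\zeta-1)e_i$, and let $\Gamma=\Gamma_1\cdots\Gamma_\ell$. Then $\Gamma_i\subseteq L$, and $\Gamma$ spans $\mathcal A$. Put $\psi(g)=D(F,gF)$.

\emph{Step 1: the average of $\psi$.} Let $g$ belong to one of the groups $\Gamma_1,\dots,\Gamma_\ell$. Then $g^{\pm1}\in L$, so $g^{\pm1}F_i\subseteq F_{i-1}$ for $i\ge2$. In a basis adapted to $F$ and $gF$, the two weights of each vector therefore differ by at most one. At most $2\dim F_1$ vectors have a nonzero weight in either flag. So $\psi(g)\le2(1+\eta)\nu$.

For $g,g'\in\Gamma$, Lemma \ref{lem:quad} applied to $F$, $g'F$, $g'gF$, $gF$ gives
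\[
\psi(g'g)+\psi(g'g^{-1})\le2\psi(g')+2\psi(g),
\]
because $\Gamma$ is commutative and preserves $D$. We now use Enflo's induction \cite{Enf}. Average over $g'\in\Gamma_1\cdots\Gamma_{i-1}$ and $g\in\Gamma_i$. Both $g'g$ and $g'g^{-1}$ are uniform on $\Gamma_1\cdots\Gamma_i$, so each new factor increases the average of $\psi$ by at most $2(1+\eta)\nu$. Thus
\begin{equation}\label{eq:psi}
\avg_{g\in\Gamma}\psi(g)\le2\ell(1+\eta)\nu .
\end{equation}

\emph{Step 2: $X$ and $XL$ are almost invariant.} Let $g\in\Gamma$, and take a basis adapted to $F$ and $gF$. The number of vectors of weight $J$ in $F$ and weight $0$ in $gF$ is
\[
\nu-\dim(X\cap gF_1)\ge\nu-\dim(X\cap gX)-\eta\nu=\tfrac12\delta(X,gX)-\eta\nu .
\]
The same bound holds with the flags exchanged, so $\psi(g)\ge J^2(\delta(X,gX)-2\eta\nu)$. From \eqref{eq:psi} and from $X\subseteq XL\subseteq F_1$ we obtain, respectively,
\begin{equation}\label{eq:eps}
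\varepsilon(X)\le\bigl(2\eta+\tfrac29(1+\eta)\bigr)\nu,\qquad \varepsilon(XL)\le\varepsilon(X)+2\eta\nu .
\end{equation}

\emph{Step 3: multiplication by $u$.} For invertible $y\in L$, Lemma \ref{lem:round} gives $yX^\sharp=(yX)^\sharp\subseteq(XL)^\sharp$. These $y$ span $L$. Also, $(XL)^\sharp$ is invariant under $\Gamma$, and hence under $\mathcal A$. Therefore $uX^\sharp\subseteq(XL)^\sharp$.

Multiplication by $u$ is injective on $X$, so $u(X\cap X^\sharp)$ is a subspace of $(XL)^\sharp$ of dimension at least $\nu-\varepsilon(X)$. The codimension of $XL\cap(XL)^\sharp$ in $(XL)^\sharp$ is at most $\varepsilon(XL)$. Hence
\[
\dim(uX\cap XL)\ge\nu-\varepsilon(X)-\varepsilon(XL).
\]
On the other hand, $uX\cap X=0$ gives $\dim(uX\cap XL)\le\dim XL-\nu\le\eta\nu$. With \eqref{eq:eps}, this yields $1\le7\eta+\frac49(1+\eta)$. So $\eta\ge5/67>1/14$.
\end{proof}

\subsection{A bound on the number of workers}\label{sub:lower}

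\begin{proof}[Proof of the lower bound in Theorem \ref{thm:matdot}]
Take an $(m,S)$-scheme over $\F_q$ with $N=N_q(m,S)$. We may assume that $N<3m$, since otherwise the bound holds. Also $N>S$, because decoding vectors are nonzero. Fix a decoding vector $\lambda^0$, and let
\[
\Lambda_0:=\Bigl\{\lambda\in\F_q^N:\sum_w\lambda_w\alpha_w\beta_w^T=0\Bigr\}.
\]
The decoding vectors form the coset $\lambda^0+\Lambda_0$. So straggler tolerance says that
\begin{equation}\label{eq:agree}
\text{on any set of at most $S$ workers, $\lambda^0$ agrees with a vector of $\Lambda_0$.}
\end{equation}
If a coordinate vanished on all of $\Lambda_0$, then by \eqref{eq:agree} it would vanish on every decoding vector. That worker could be removed, contrary to minimality. Hence the $\F$-span $\Lambda$ of $\Lambda_0$ contains an invertible vector $\mu$. Put
\[
u:=\mu^{-1}\lambda^0,\qquad L:=\mu^{-1}\Lambda^q .
\]
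Every $\lambda\in\Lambda_0$ satisfies $\lambda=\lambda^q$. Thus $\Lambda\subseteq\Lambda^q$, and $1\in\mu^{-1}\Lambda\subseteq L$. For $\lambda\in\Lambda_0$, the idempotent $\lambda^{q-1}=\mu^{-1}(\mu\lambda^{q-1})$ also lies in $L$.

\emph{The subspace.} For $v\in\F^m$ let $c_v=(\alpha_w^Tv)_w$, and let $C=\{c_v:v\in\F^m\}$. Define $\pi:\F^N\to\F^m$ by $\pi(y)=\sum_wy_w\beta_w$. Then
\[
\pi(\lambda^0c_v)=v,\qquad \pi(\lambda c_v)=0\quad\text{for }\lambda\in\Lambda .
\]
So $\dim C=m$, the map $\pi$ is onto, and $\dim C\Lambda\le N-m$. Put $\kappa=(N-m)/m$. Lemma \ref{lem:plunnecke} gives a nonzero $X\subseteq C$ with
\begin{equation}\label{eq:slow}
\dim XL^j=\dim X\Lambda^{qj}\le\kappa^{qj}\dim X\qquad\text{for all }j\ge0 .
\end{equation}
If $c_v+uc_{v'}=0$, then multiplying by $\mu$ and applying $\pi$ gives $v'=0$, and then $v=0$. Hence $\dim(X+uX)=2\dim X$.

\emph{The idempotents.} Call two workers $w,w'$ equivalent if the nonzero linear forms $\lambda\mapsto\lambda_w$ and $\lambda\mapsto\lambda_{w'}$ on $\Lambda_0$ are proportional. The vectors of $\mu^{-1}\Lambda$ and the idempotents $\lambda^{q-1}$ are constant on each class. So is $u$, by \eqref{eq:agree} applied to pairs of workers. This is where $S\ge2$ is used.

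Let $\lambda$ be uniform in $\Lambda_0$. If $w$ and $w'$ are not equivalent, then $(\lambda_w,\lambda_{w'})$ is uniform in $\F_q^2$. So $\lambda^{q-1}$ takes different values at $w$ and $w'$ with probability $2(q-1)/q^2\ge1/q$. Choose
\[
\ell:=\lceil2q\ln(N/S)\rceil\ge1
\]
such idempotents $e_1,\dots,e_\ell$ independently. The expected number of pairs of classes that none of them separates is at most
\[
\tfrac12N^2\exp(-\ell/q)\le\tfrac12S^2<\tbinom{S+1}2 .
\]
So for some choice, every level set $Z$ of $(e_1,\dots,e_\ell)$ consists of at most $S$ classes. Apply \eqref{eq:agree} to one representative of each class in $Z$. This gives $\lambda^Z\in\Lambda_0$ with $u=\mu^{-1}\lambda^Z$ on all of $Z$. The indicator $1_Z$ lies in the algebra $\mathcal A$ generated by $1,e_1,\dots,e_\ell$, and therefore
\[
u=\sum_Z1_Z\,\mu^{-1}\lambda^Z\in\mathcal AL .
\]

\emph{Conclusion.} Proposition \ref{prop:growth} and \eqref{eq:slow} give $\kappa^{q\lfloor3\sqrt\ell\rfloor}>15/14$. Hence
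\[
\frac{N-2m}m=\kappa-1\ge\ln\kappa>\frac{\ln(15/14)}{3q\sqrt\ell}>\frac1{44\,q\sqrt\ell}.
\]
Finally, $\ell\le2q\ln(3m/S)+1\le2q\ln(4m/S)$ and $44\sqrt2<63$.
\end{proof}

\begin{corollary}
Let $C\subseteq\F_q^N$ be a linear code of dimension $m$ with $d_{\min}(C^2)>S$, where $2\le S\le m$. Then
\[
N\ge2m+\frac{m}{63\,q^{3/2}\sqrt{\ln(4m/S)}}.
\]
\end{corollary}

\begin{proof}
Combine Lemma \ref{lem:square} and Theorem \ref{thm:matdot}.
\end{proof}

When $S/m$ is small in terms of $q$, this improves the product Singleton bound $N\ge2m-1+S$ of \cite{R2}. For $q=2$ and $S\in\{2,3\}$, its order is best possible. Indeed, for even $h$, the Reed--Muller code of order $h/2-1$ and length $2^h$ has $d_{\min}(C^2)=4$ and $N-2m=\binom h{h/2}=\Theta(m/\sqrt{\log m})$.

\begin{remark}
The lower bound is proved for scalar coefficients. We do not know whether it holds for matdot codes with matrix coefficients like those of Section \ref{sec:poly}. We also do not know whether $(2+o(1))m$ workers can tolerate $m^{\gamma}$ stragglers over a fixed field, for a fixed $0<\gamma<1$.
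\end{remark}

\section*{Appendices}
\appendix

\section{Complexity}

Each worker computes one ordinary matrix product over $\F_q$. With the schoolbook algorithm this takes $O(rst/(mn))$ operations in Section \ref{sec:poly} and $O(rst/m)$ in Section \ref{sec:matdot}. These costs, and the sizes of the messages, are the same as in \cite{FM}.

In Construction \ref{con:lift}, encoding costs $O(d(rs+st))$ operations in $\F_q$ per worker, which is a factor $O(d)$ more than with scalar coefficients. To decode, the master inverts one $mn\times mn$ matrix over $R$ and then performs $m^2nt/d$ multiplications in $R$. With fast polynomial arithmetic, these multiplications cost $mn\cdot rt$ operations in $\F_q$, up to logarithmic factors. The decoding cost does not depend on $s$.

In Section \ref{sec:matdot}, the master finds a decoding vector by solving a linear system whose size is independent of $r$, $s$ and $t$. It then combines the answers with $O(Nrt)$ operations.

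\section{Tables}

Table \ref{tab:poly} compares Construction \ref{con:lift} with binary examples from the tables of \cite{FM}.

\begin{table}[ht]
\centering
\caption{Recovery thresholds for $q=2$ and $m=n$. The third column is the lower bound of Proposition \ref{prop:plotkin} for scalar coefficients. Theorem \ref{thm:poly} applies with $r=mk$ and $nd\mid t$, for the listed $k$ and $d$.}
\label{tab:poly}
\medskip
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$N$ & $m$ & scalar bound & \cite{FM} & Theorem \ref{thm:poly} & $k$ & $d$\\
\hline
$2^{10}$ & $6$ & $760$ & $769$ & $36$ & $271$ & $10$\\
$2^{10}$ & $16$ & $768$ & $961$ & $256$ & $2161$ & $10$\\
$2^{20}$ & $11$ & $786176$ & $786433$ & $121$ & $2091$ & $20$\\
$2^{20}$ & $56$ & $786432$ & $983041$ & $3136$ & $58521$ & $20$\\
\hline
\end{tabular}
\end{table}

\begin{thebibliography}{99}

\bibitem{Cas} I. Cascudo, On squares of cyclic codes, arXiv:1703.01267.

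\bibitem{DRV} A. B. Das, A. Ramamoorthy and N. Vaswani, Efficient and robust distributed matrix computations via convolutional coding, arXiv:1907.08064.

\bibitem{Dutta} S. Dutta, M. Fahim, F. Haddadpour, H. Jeong, V. Cadambe and P. Grover, On the optimal recovery threshold of coded matrix multiplication, \emph{IEEE Trans. Inf. Theory} 66 (2020).

\bibitem{Enf} P. Enflo, On the nonexistence of uniform homeomorphisms between $L_p$-spaces, \emph{Ark. Mat.} 8 (1969).

\bibitem{FM} A. Fidalgo-D\'iaz and U. Mart\'inez-Pe\~nas, Distributed matrix multiplication with straggler tolerance over very small fields, arXiv:2411.19065.

\bibitem{FM2} A. Fidalgo-D\'iaz and U. Mart\'inez-Pe\~nas, Distributed matrix multiplication with straggler tolerance using algebraic function fields, \emph{IEEE Trans. Inf. Theory} 71 (2025), 996--1006.

\bibitem{GS} A. Garcia and H. Stichtenoth, On the asymptotic behaviour of some towers of function fields over finite fields, \emph{J. Number Theory} 61 (1996).

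\bibitem{HH} M. Hamada and H. Hirai, Maximum vanishing subspace problem, CAT(0)-space relaxation, and block-triangularization of partitioned matrix, arXiv:1705.02060.

\bibitem{KP} D. Kazhdan and A. Polishchuk, Almost invariant subspaces and operators, arXiv:2107.08085.

\bibitem{KLLX} Y. Kuang, J. Li, S. Li and C. Xing, Coded distributed (batch) matrix multiplication over Galois ring via RMFE, arXiv:2412.01172.

\bibitem{Lec} C. Lecouvey, Pl\"unnecke and Kneser type theorems for dimension estimates, \emph{Combinatorica} 34 (2014).

\bibitem{MS} G. L. Matthews and P. Soto, Algebraic geometric rook codes for coded distributed computing, arXiv:2405.09746.

\bibitem{MZ} D. Mirandola and G. Z\'emor, Critical pairs for the product Singleton bound, arXiv:1501.06419.

\bibitem{Pet} G. Petridis, New proofs of Pl\"unnecke-type estimates for product sets in groups, \emph{Combinatorica} 32 (2012).

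\bibitem{PR} A. Polishchuk and J. Ryan, Almost invariant elements in modular lattices and subspaces, arXiv:2612.00906.

\bibitem{RT} A. Ramamoorthy and L. Tang, Numerically stable coded matrix computations via circulant and rotation matrix embeddings, arXiv:1910.06515.

\bibitem{R1} H. Randriambololona, Asymptotically good binary linear codes with asymptotically good self-intersection spans, \emph{IEEE Trans. Inf. Theory} 59 (2013).

\bibitem{R2} H. Randriambololona, An upper bound of Singleton type for componentwise products of linear codes, arXiv:1305.4840.

\bibitem{Top} D. M. Topkis, Minimizing a submodular function on a lattice, \emph{Oper. Res.} 26 (1978).

\bibitem{YMA1} Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, Polynomial codes: an optimal design for high-dimensional coded matrix multiplication, \emph{Advances in Neural Information Processing Systems} 30 (2017).

\bibitem{YMA2} Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, Straggler mitigation in distributed matrix multiplication: fundamental limits and optimal coding, arXiv:1801.07487.

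\end{thebibliography}

\end{document}
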